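# Riffle Shuffling Is Asymptotically Gaussian Diffusion on Tours Beyond $\frac54\log_2 n$ Shuffles

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models on the symmetric group $S_n$ can add noise by riffle shuffling. The classical theory of this shuffle describes a deck whose initial order is known, whereas a diffusion model starts from an arbitrary data distribution. We compare riffle shuffling with Gaussian diffusion on the signed edge vector of the tour that visits the cards in order. Each shuffle corresponds to one Gaussian step with noise variance $3/4$.

If the number of shuffles $t$ satisfies $t-\frac54\log_2 n\to\infty$, the two processes have the same total variation distances and KL divergences up to $o(1)$, uniformly over all data distributions. Their exact reverse processes also have the same output law up to $o(1)$. Among sequences with $t-\log_2 n\to\infty$, this condition is necessary for the total variation statement.

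Our quantitative bounds hold for all $t\ge\log_2(n+1)+c_0$, where $c_0$ is an absolute constant. In this range we also show that inverse riffle transitions with independent labels gain only $O(n^2/4^t)$ nats over fair coins. We then construct a transition whose loss is controlled, up to an explicit error, by the squared error of predicting tour edges.

## 1 Introduction

Zhang, Yang and Liao (2025) introduced SymmetricDiffusers, a generative model that corrupts a permutation by riffle shuffles and learns to undo them. The riffle shuffle is attractive because it mixes in about $\frac32\log_2 n$ steps (Bayer & Diaconis, 1992).

This choice appears to give up the structure that makes Gaussian diffusion tractable. Zhang et al. note that the usual analytic KL terms and the mean or score parameterization are unavailable. They choose the diffusion length and the denoising schedule from distances computed for a single known starting deck. A basic question therefore remains: *what does riffle shuffling do to an arbitrary data distribution, and what must the reverse process recover at each step?*

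We answer this question for $t\ge\log_2(n+1)+c_0$, up to explicit errors. Close a deck $x$ into a directed cycle through one extra marker, and let $A_x$ be the signed indicator vector of its edges. We compare the deck after $t$ shuffles with the Gaussian observation
$$Y_t=\frac{n+1}{\sqrt{12}\,2^t}\,A_x+\text{standard Gaussian noise}.$$
Our main theorem says that the log-likelihoods of any fixed number of data distributions have nearly the same joint law in the two processes. The error vanishes when $n^5/16^t\to0$. No assumption is made on the data distributions, so each likelihood may be an arbitrary mixture of $n!$ terms. There are four further results.

- **Forward process.** Total variation distances, KL divergences and mutual information can be read from the Gaussian model. This extends the Bayer–Diaconis limit profile from one deck to every pair of initial distributions.
- **Sharp threshold.** For $t-\log_2 n\to\infty$, total variation distances agree uniformly if and only if $t-\frac54\log_2 n\to\infty$.
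- **Reverse process.** Beyond this threshold, the two exact reverse processes produce asymptotically the same distribution on $S_n$.
- **Training.** Squared error on tour edges provides a mean parameterization for riffle diffusion. For a point-mass target, in the range specified in Section 3.3, it captures asymptotically all the information in a reverse step. The inverse riffle transition of Zhang et al. captures a fraction $O(1/n)$.

## 2 Related Works

**Riffle Shuffles.** Bayer and Diaconis (1992) found the exact law of repeated shuffles and the limit profile from a fixed deck. Stark, Ganesh and O'Connell (2002) studied relative entropy in the same setting. Decks with repeated cards correspond to special initial distributions, studied by Conger and Viswanath (2006) and by Assaf, Diaconis and Soundararajan (2011). For such decks, Conger and Howald (2010) expressed the first-order term as $t\to\infty$ through signed counts of adjacent pairs. This is the closest precedent we know for the vector $A_x$. Sellke (2022) and Sellke, Shi and Wang (2025) proved cutoff from a fixed deck for other cut distributions. We know of no earlier Gaussian approximation that is uniform over initial distributions.

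**Diffusion Models.** Our Gaussian process is the variance-preserving chain of Ho, Jain and Abbeel (2020), with $\beta_t=3/4$. DIFUSCO (Sun & Yang, 2023) adds noise to the edge indicators of a travelling salesman tour, and it is a baseline in Zhang et al. Our theorem shows that shuffling implicitly uses a signed version of that representation. He et al. (2026) take a different route and replace shuffling by a continuous diffusion on ranks.

**Universality.** We use Lindeberg's replacement method, as developed by Chatterjee (2006) and Korada and Montanari (2011). It gives channel universality in low-rank estimation (Krzakala, Xu & Zdeborová, 2016; Guionnet et al., 2023). Bagaria et al. (2020) studied the recovery of a hidden tour from noisy edges. These estimation models have independent noise on each entry. Here about $n^2/2$ noise entries are functions of only $n$ variables, and every triangle obeys a rigid constraint. We therefore replace one vertex at a time and prove a cancellation for the resulting cross terms.

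## 3 Riffle Diffusion and Gaussian Diffusion

We begin with notation. Let $n\ge2$ and $N=n+1$. A *deck* $x=(x_1,\dots,x_n)\in S_n$ lists the cards from top to bottom. Add a marker $x_0=x_{n+1}=0$. The *tour* of $x$ is the directed cycle $x_0\to x_1\to\dots\to x_n\to x_0$.

Let $\mathcal H$ be the space of antisymmetric real arrays on $\{0,\dots,n\}^2$, with inner product $\langle B,B'\rangle=\sum_{u<v}B(u,v)B'(u,v)$. Let $A_x(u,v)$ be $1$ if the tour contains $u\to v$, be $-1$ if it contains $v\to u$, and be $0$ otherwise. Then
$$\langle A_x,B\rangle=\sum_{i=0}^nB(x_i,x_{i+1}),\qquad \|A_x\|^2=N.$$
Define
$$\theta_t=\frac N{2^t},\qquad \lambda_t=\frac{\theta_t^2}{12},\qquad \delta_t=N\theta_t^4=\frac{N^5}{16^t},\qquad \varepsilon_t=\delta_t+\sqrt{\delta_t}+\theta_t.$$
A time $t$ is *admissible* if $t\ge\log_2N+c_0$, where $c_0\ge 1$ is a sufficiently large absolute constant. Constants $C,c$ are absolute, and $C_k$ depends only on $k$. We write $\Phi$ for the standard normal distribution function.

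### 3.1 Forward Diffusion Process

Let $(X_t)$ be the Gilbert–Shannon–Reeds (GSR) chain. Each step cuts the deck binomially and interleaves the two piles uniformly at random. Its stationary law is the uniform distribution $\omega$.

Define a chain on $\mathcal H$ by
$$Y_0=\sqrt{\lambda_0}\,A_{X_0}+\xi_0,\qquad Y_{t+1}=\tfrac12Y_t+\tfrac{\sqrt3}2\,\xi_{t+1},$$
where the $\xi_t$ are independent with the standard Gaussian law $\gamma$. Given $X_0=x$, the law of $Y_t$ is $\mathcal N(\sqrt{\lambda_t}A_x,I)$.

When $X_0\sim p$, let $p_t$ and $\gamma_{p,t}$ be the laws of $X_t$ and $Y_t$. Their log-densities with respect to $\omega$ and $\gamma$ are
$$L_{p,t}(y)=\log\big(n!\,p_t(y)\big),\qquad \tilde L_{p,t}(Y)=\log\sum_zp(z)\,e^{\sqrt{\lambda_t}\langle A_z,Y\rangle-N\lambda_t/2}.$$

**Theorem 1 (Gaussian equivalence).** *Let $t$ be admissible, let $t_1,\dots,t_k\ge t$, and let $p^1,\dots,p^k$ be any distributions on $S_n$. Let $F\in C^4(\mathbb R^k)$ have all partial derivatives of orders $1$ to $4$ bounded by $1$. For every starting deck $X_0=x$,*
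$$\Big|\mathbb E\,F\big((L_{p^i,t_i}(X_{t_i}))_{i\le k}\big)-\mathbb E\,F\big((\tilde L_{p^i,t_i}(Y_{t_i}))_{i\le k}\big)\Big|\le C_k\,\varepsilon_t.$$
*The same bound holds when the chains start from their stationary laws $\omega$ and $\gamma$.*

The proof is given in Appendices A–C. The function $F$ may be unbounded, which lets us compare entropies as well as probabilities.

**Corollary 2.** *For admissible $t$ and all distributions $p,p'$ on $S_n$,*
$$\big|D_{\rm KL}(p_t\|p'_t)-D_{\rm KL}(\gamma_{p,t}\|\gamma_{p',t})\big|\le C\varepsilon_t,$$
$$\big|D_{\rm TV}(p_t,p'_t)-D_{\rm TV}(\gamma_{p,t},\gamma_{p',t})\big|\le C\varepsilon_t^{1/4}.$$
*Both bounds also hold with $(p'_t,\gamma_{p',t})$ replaced by $(\omega,\gamma)$. If $X_0\sim p$, then $|I(X_0;X_t)-I(X_0;Y_t)|\le C\varepsilon_t$.*

The natural scale of these divergences is $N\theta_t^2$. We have $\varepsilon_t=o(N\theta_t^2)$ whenever $\theta_t\to0$ and $N\theta_t\to\infty$, so the KL bound is already informative just after $\log_2 n$ shuffles. The error itself vanishes after $\frac54\log_2 n$ shuffles, and this threshold is exact.

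**Theorem 3 (Sharp threshold).** *Let $t=t(n)$ satisfy $t-\log_2 n\to\infty$. Then*
$$\sup_{p,p'}\big|D_{\rm TV}(p_t,p'_t)-D_{\rm TV}(\gamma_{p,t},\gamma_{p',t})\big|\to0$$
*if and only if $t-\frac54\log_2 n\to\infty$.*

The proof is given in Appendix D.

### 3.2 The Reverse Diffusion Process

The exact reverse process for a data distribution $p$, started at time $t$ from a given state, outputs a sample from the posterior of $X_0$ under the prior $p$. In both models the output is a permutation, so the two output laws can be compared directly.

**Theorem 4.** *Let $t$ be admissible, let $p$ be any distribution on $S_n$, and let $x$ be any deck. Run each forward chain from $x$ to time $t$, and then apply its exact reverse process for $p$. The two output laws are within $C\varepsilon_t$ in total variation. The same holds if the reverse processes start at time $t$ from $\omega$ and $\gamma$, respectively.*

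The deck $x$ need not lie in the support of $p$. The last assertion covers generation from pure noise with a finite diffusion length: the two models have the same truncation bias up to $C\varepsilon_t$. The proof is given in Appendix C.

### 3.3 Reverse Transitions and Training

Let $m_{p,\lambda}(Z)$ be the posterior mean of $A_{X_0}$ under the prior $p$, given $Z_\lambda=\sqrt\lambda A_{X_0}+\xi=Z$ with $\xi\sim\gamma$. Let $q_p(\cdot\mid X_{t'})$ be the conditional law of $X_t$ given $X_{t'}$ under the prior $p$.

**Corollary 5.** *Let $t$ be admissible, let $t'>t$, and let $X_0\sim p$. For every distribution $p'$,*
$$\mathbb E\,D_{\rm KL}\big(q_p(\cdot|X_{t'})\,\|\,q_{p'}(\cdot|X_{t'})\big)=\frac12\int_{\lambda_{t'}}^{\lambda_t}\mathbb E\|m_{p,\lambda}(Z_\lambda)-m_{p',\lambda}(Z_\lambda)\|^2\,d\lambda+O(\varepsilon_t).$$

Thus, for a model that exactly reverses some distribution $p'$, the excess loss of a merged step is a Gaussian denoising loss up to $O(\varepsilon_t)$. The proof is given in Appendix C.

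We next turn to explicit transitions. In the shuffle from $X_t$ to $X_{t+1}$, let $\eta_v=1$ if card $v$ is in the top pile, and $\eta_v=-1$ otherwise. Put $\eta_0=1$. The labels and $X_{t+1}$ determine $X_t$. For a conditional law $q$ of the labels, define its *gain* over fair coins by
$$G(q)=\mathbb E\log\big(2^nq(\eta\mid X_{t+1})\big).$$

**Independent Labels.** The inverse riffle shuffle transition of Zhang et al. draws the labels independently. Their probabilities may depend arbitrarily on $X_{t+1}$.

**Edge Parameterization.** Let $M$ map each deck $y$ to a point $M_y$ in the convex hull of $\{A_z:z\in S_n\}$. Put $T_y(u,v)=1$ if $u$ is above $v$ in $y$, and $-1$ if it is below, with the marker on top. Define
$$q_M(\eta\mid y)\propto\exp\Big(\frac{\theta_t}4\sum_{0\le u<v\le n}M_y(u,v)\,T_y(u,v)\,\eta_u\eta_v\Big).$$
This is an Ising model with total interaction at most $\theta_t/2$ at each site. It satisfies Dobrushin's condition, so Gibbs sampling mixes rapidly.

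**Theorem 6.** *Let $t$ be admissible and let $X_0\sim p$, for any distribution $p$.*

*(a) Every transition with independent labels has $G(q)\le C\theta_t^2$.*

*(b) For every edge predictor $M$ as above,*
$$G(q_M)\ge\frac{\theta_t^2}{32}\Big(N-\mathbb E\|A_{X_0}-M_{X_{t+1}}\|^2\Big)-CN\theta_t^2\big(\theta_t+N^{-1/2}\big).$$

*(c) If $p$ is a point mass, the largest gain of any transition is $N\theta_t^2/32+O(\varepsilon_t)$.*

The proof is given in Appendix E. The leading expression in (b) is also the formula for the gain, over $M=0$, of the Gaussian reverse transition $\mathcal N(\frac12Y_{t+1}+\frac34\sqrt{\lambda_t}M,\frac34I)$.

For a point-mass target, as in sorting, suppose that $\theta_t\to0$ and $N\theta_t\to\infty$. The edge parameterization then attains a fraction $1-o(1)$ of the optimal gain. Independent labels attain a fraction $O(1/n)$, however large the network is.

### 3.4 Diffusion Length and Denoising Schedule

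Two special cases of Corollary 2 have closed forms. Let $p,p'$ be point masses at $x,x'$, and put $d=\|A_x-A_{x'}\|^2$. For admissible $t$,
$$D_{\rm TV}(p_t,\omega)=2\Phi\Big(\frac{N^{3/2}}{4\sqrt3\,2^t}\Big)-1+O(\varepsilon_t^{1/4}),$$
$$D_{\rm TV}(p_t,p'_t)=2\Phi\Big(\frac{N\sqrt d}{4\sqrt3\,2^t}\Big)-1+O(\varepsilon_t^{1/4}).$$
The first formula recovers the Bayer–Diaconis profile. The second locates the time at which two modes become indistinguishable. If $d/\sqrt n\to\infty$, this happens at $t=\log_2 n+\frac12\log_2 d+O(1)$.

So the choice between modes can take place a constant multiple of $\log n$ steps before the classical cutoff. A schedule computed from a single deck does not see this dependence on the data.

## 4 Conclusion

Beyond $\frac54\log_2 n$ shuffles, riffle diffusion and Gaussian diffusion on signed tour edges have asymptotically the same likelihood laws, distances and exact reverse outputs, for every data distribution. The threshold is sharp for total variation. The comparison identifies adjacency as the feature that late shuffles preserve, and it gives a mean parameterization of the reverse step. It remains open to find a description of the first $\log_2 n$ shuffles that is uniform over data distributions.

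## Appendix A. The Riffle Shuffle as a Walk on the Circle

Fix a deck $x$ and an admissible $t$. Write $a=2^t$, $\theta=N/a$ and $\delta=N\theta^4$. By the choice of $c_0$, we may take $\theta$ below any fixed absolute constant.

### A.1 The Exact Likelihood

We use the geometric description of Bayer and Diaconis (1992). Assign the order statistics of $n$ independent uniform points in $[0,1]$ to the cards $x_1,\dots,x_n$. Repeatedly doubling the points modulo $1$ and sorting the cards gives the GSR chain.

Let $U_v$ be the point of card $v$ at time $t$, and put $U_0=0$. Then $X_{t+j}$ is the order of $2^jU$ modulo $1$. For a deck $z$, let $r_z$ be one plus the number of descents of $(U_{z_1},\dots,U_{z_n})$.

The preimages of $U$ correspond to weakly increasing sequences in $\{0,\dots,a-1\}$ that increase strictly at the $r_x-1$ descents. There are $\binom{n+a-r_x}n$ of them. Hence $U$ has density $n!\,a^{-n}\binom{n+a-r_x}n$ with respect to the uniform law $\pi$ on $[0,1]^n$.

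Let $s(w)=\frac12-\{w\}$ on the circle $\mathbb R/\mathbb Z$, with $s(0)=0$. This function is odd. The fractional parts of the increments around the tour of $z$ sum to $r_z$, an identity going back to Stanley (1977). So, almost surely,
$$H_z(U):=\sum_{i=0}^ns(U_{z_{i+1}}-U_{z_i})=\frac N2-r_z.$$
Put $\ell_a(h)=\prod_{j=1}^n\big(1+(h+j-N/2)/a\big)$. The law $\mu$ of $U$ has density $\ell_a(H_x)$, which depends only on the order of the points. Consequently,
$$L_{p,t}(X_t)=\log\sum_zp(z)\,\ell_a(H_z(U)).\tag{1}$$

Let $g=e^{\theta s}/\int e^{\theta s}$. Let $\nu$ be the law under which the increments $U_{x_i}-U_{x_{i-1}}$, $1\le i\le n$, are independent on the circle with density $g$. Define
$$\psi(h)=\log\ell_a(h)-\theta h+\frac{N\theta^2}{24},\qquad h_*=N\int sg=N\Big(\frac12-\frac1\theta+\frac1{e^\theta-1}\Big).$$
Note that $|h_*|\le N\theta$.

**Lemma 7.** *For $|h|\le N/2$,*
$$|\psi(h)-\psi(h_*)|\le2\theta+\frac{2\theta^2(h-h_*)^2}N,\qquad |\psi(h)|\le C\Big(\theta+\delta+\frac{\theta^2h^2}N\Big).$$

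*Proof.* Put $b=a+h-N/2\ge a/2$. Then $\psi'(h)=\sum_{j=1}^n(b+j)^{-1}-\theta$, so $|\psi''|\le4\theta^2/N$. The sum differs from $\log(1+N/b)$ by at most $1/b$. At $h=h_*$ we have $b=N/(e^\theta-1)$, and this logarithm equals $\theta$. Thus $|\psi'(h_*)|\le2\theta/N$, and Taylor's theorem gives the first bound.

The numbers $j-N/2$ are symmetric about zero, and their squares sum to $N^3/12+O(N^2)$. Expanding the logarithms gives $\psi(0)=O(\theta^2+\delta)$. The second bound follows by applying the first at $0$ and at $h$. ∎

### A.2 Concentration and Change of Measure

We use the entropy inequality $\mathbb E_\mu W\le D_{\rm KL}(\mu\|\nu)+\log\mathbb E_\nu e^W$, valid for any two laws. The next lemma is standard (compare Marton, 1996).

**Lemma 8.** *Let $P$ be the law of a Markov chain of length $n$ in which any two transition laws at the same step are within $1/2$ in total variation. Suppose that changing coordinate $i$ changes $\Psi$ by at most $c_i$, and put $V=\sum c_i^2$. Then, for every real $\kappa$ and every law $P'$,*
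$$\log\mathbb E_Pe^{\kappa(\Psi-\mathbb E_P\Psi)}\le2\kappa^2V,\qquad |\mathbb E_{P'}\Psi-\mathbb E_P\Psi|\le3\sqrt{V\,D_{\rm KL}(P'\|P)}.$$

*Proof.* Two copies of the chain can be coupled to meet with probability at least $1/2$ at each step and then stay together. So the $i$-th increment of the Doob martingale is at most $d_i=\sum_{j\ge i}2^{i-j}c_j$ in absolute value. Since $\sum d_i^2\le4V$, the Azuma–Hoeffding bound gives the first claim. The second follows from the entropy inequality by optimizing $\kappa$. ∎

Since $g\ge1/2$, the lemma applies to $\nu$. It also applies to $\pi$. Changing one point changes $H_z$ by at most $2$. Moreover, $\mathbb E_\pi H_z=0$ and $|\mathbb E_\nu H_x-h_*|\le1$. Hence there is an absolute $c>0$ with
$$\mathbb E_\pi e^{2cH_z^2/N}\le2,\qquad \mathbb E_\nu e^{c(H_x-h_*)^2/N}\le2.\tag{2}$$

**Lemma 9.** $D_{\rm KL}(\mu\|\nu)\le C\theta^2$.

*Proof.* The density $d\mu/d\nu$ is proportional to $e^W$, where
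$$W=\psi(H_x)-\psi(h_*)+\theta s(-U_{x_n}).$$
By Lemma 7, $|W|\le3\theta\big(1+(H_x-h_*)^2/N\big)$. Two applications of Jensen's inequality give
$$D_{\rm KL}(\mu\|\nu)\le\log\mathbb E_\nu(d\mu/d\nu)^2\le\log\mathbb E_\nu e^{2(W-\mathbb E_\nu W)}.$$
By $e^y\le1+y+y^2e^{|y|}$ and (2), the last expectation is at most $1+C\theta^2$. ∎

**Lemma 10.** *For any distribution $p$, let $\Lambda=\log\sum_zp(z)e^{\theta H_z}-N\theta^2/24$. Under either $\mu$ or $\pi$,*
$$\mathbb E|L_{p,t}(X_t)-\Lambda|\le C(\theta+\delta).$$

*Proof.* Let $[\,\cdot\,]$ denote the average over $z$ with weights proportional to $p(z)e^{\theta H_z}$. By (1), $L_{p,t}-\Lambda=\log[e^{\psi(H_z)}]$. Lemma 7 and Jensen's inequality give
$$|L_{p,t}-\Lambda|\le\log[e^{|\psi(H_z)|}]\le C(\theta+\delta)+C\theta^2\log[e^{cH_z^2/N}].$$
Put $S=\sum_zp(z)e^{2cH_z^2/N}$. Since $|\theta H_z|\le cH_z^2/N+N\theta^2/(4c)$,
$$\sum_zp(z)e^{\theta H_z+cH_z^2/N}\le e^{N\theta^2/(4c)}S,\qquad \sum_zp(z)e^{\theta H_z}\ge e^{-N\theta^2/(4c)}S^{-1/2}.$$
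The second inequality uses the convexity of $y^{-1/2}$. Therefore $\log[e^{cH_z^2/N}]\le\frac32\log S+CN\theta^2$.

By (2), $\mathbb E_\pi\log S\le\log2$ and $\mathbb E_\mu\log S\le D_{\rm KL}(\mu\|\pi)+\log2$. Since $\ell_a(h)\le e^{nh/a}$, Lemma 8 gives
$$D_{\rm KL}(\mu\|\pi)\le\log\mathbb E_\pi\ell_a(H_x)^2\le CN\theta^2.$$
Combining these bounds proves the lemma. ∎

## Appendix B. An Invariance Principle for Tours

In this appendix, constants depend only on $k$. Let $0<\theta\le1/2$, and let $\varphi_0,\dots,\varphi_k$ be odd measurable functions on the circle, bounded by $\theta$. Put $\Gamma_{ij}=\int\varphi_i\varphi_j$ and $g=e^{\varphi_0}/\int e^{\varphi_0}$. We compare two random elements $B=(B^1,\dots,B^k)$ of $\mathcal H^k$.

- **Circle array.** Let $U_0$ be uniform, and let the increments $U_v-U_{v-1}$ be independent with density $g$. Set $B^i(u,v)=\varphi_i(U_v-U_u)$.
- **Gaussian array.** The vectors $(B^i(u,v))_{i\le k}$, $u<v$, are independent Gaussians with covariance $(\Gamma_{ij})_{1\le i,j\le k}$. The mean is $(\Gamma_{0i})_{i\le k}$ if $v=u+1$, and zero otherwise.

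For $F$ and $p^1,\dots,p^k$ as in Theorem 1, let
$$f(B)=F\Big(\Big(\log\sum_zp^i(z)e^{\langle A_z,B^i\rangle}\Big)_{i\le k}\Big).$$

**Proposition 11.** *The expectations of $f$ under the two arrays differ by at most $C_kN\theta^4$.*

*Proof.* **Step 1: derivative bounds.** Given $B$, draw four independent tours from each of the $k$ Gibbs laws proportional to $p^i(z)e^{\langle A_z,B^i\rangle}$. Let $R$ be the union of their undirected edge sets, and put
$$w_B(e_1,\dots,e_j)=\mathbb P(e_1,\dots,e_j\in R).$$
These weights have three properties.

**(W1)** A derivative of $f$ of order $1\le j\le4$, in coordinates lying on edges $e_1,\dots,e_j$, has absolute value at most $Cw_B(e_1,\dots,e_j)$.

Indeed, the derivative is a sum of boundedly many terms. Each is a bounded coefficient times a product, over the blocks of a partition of $\{1,\dots,j\}$, of Gibbs moments of $\prod_{l\in\text{block}}A_z(e_l)$. Each moment is bounded by the probability that a tour contains those edges. Assigning distinct tours to distinct blocks proves the claim.

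**(W2)** For every vertex $v$ and $j\ge0$,
$$\sum_{e\ni v}w_B(e_1,\dots,e_j,e)\le8k\,w_B(e_1,\dots,e_j).$$
This holds because $R$ has maximum degree at most $8k$.

**(W3)** If $B-B'$ has entries bounded by $1$ and is supported on edges meeting a set of at most two vertices, then $w_{B'}\le Cw_B$.

Indeed, a tour uses at most four such edges, so each Gibbs probability changes by a factor of at most $e^8$.

**Step 2: hybrid arrays.** Take the two arrays independent. Let $B^{(m)}$ use circle entries on the edges inside $\{0,\dots,m\}$, and Gaussian entries elsewhere. It suffices to prove, for $1\le m\le n$, that
$$|\mathbb Ef(B^{(m)})-\mathbb Ef(B^{(m-1)})|\le C\theta^4.\tag{3}$$
These arrays differ only on the *star* of edges $\{u,m\}$ with $u<m$. Let $D$ be their common part, with the star entries set to zero. Write $\partial_{ui}$ for differentiation in $B^i(u,m)$, and use subscripts on $f$ for these derivatives at $D$. By (W1) and (W2), the absolute values of all star derivatives of each order from $1$ to $4$ sum to at most $C$, at every array.

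**Step 3: the Gaussian star.** The Gaussian star is the value at time $1$ of a Brownian motion with generator
$$\mathcal L=\sum_i\Gamma_{0i}\,\partial_{m-1,i}+\frac12\sum_{u<m}\sum_{i,j}\Gamma_{ij}\,\partial_{ui}\partial_{uj}.$$
Since $|\Gamma_{ij}|\le\theta^2$, we have $|\mathcal L^2f|\le C\theta^4$ everywhere. Applying Dynkin's formula twice gives
$$\mathbb Ef(B^{(m-1)})=\mathbb E[f(D)+\mathcal Lf(D)]+O(\theta^4).\tag{4}$$

**Step 4: the circle star.** Given $D$ and $U_0,\dots,U_{m-1}$, the point $U_m$ has density $g(\cdot-U_{m-1})$, where
$$g=1+\varphi_0+\tfrac12(\varphi_0^2-\Gamma_{00})+O(\theta^3).$$
Define
$$K_{ij}^{uv}=\int\varphi_i(y-U_u)\varphi_j(y-U_v)\,dy,$$
$$J_{ijl}^{uvr}=\int\varphi_i(y-U_u)\varphi_j(y-U_v)\varphi_l(y-U_r)\,dy.$$
Expand $f$ to third order in the star entries and integrate over $U_m$. Since $\int\varphi_i=0$, we obtain
$$\mathbb Ef(B^{(m)})=\mathbb E[f(D)+\Sigma_2+\Sigma_3]+O(\theta^4),\tag{5}$$
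where, with $o=m-1$,
$$\Sigma_2=\sum f_{ui}K_{0i}^{ou}+\frac12\sum f_{ui,vj}K_{ij}^{uv},$$
$$\Sigma_3=\frac12\sum f_{ui}J_{00i}^{oou}+\frac12\sum f_{ui,vj}J_{0ij}^{ouv}+\frac16\sum f_{ui,vj,rl}J_{ijl}^{uvr}.$$
The sums run over $u,v,r<m$ and $1\le i,j,l\le k$.

The terms of $\Sigma_2$ whose two upper indices coincide sum to $\mathcal Lf(D)$. The terms of $\Sigma_3$ whose three upper indices coincide vanish, because their integrands are odd.

**Step 5: cancellation of cross terms.** Each remaining term has the form $h(D)K$ or $h(D)J$, where $h$ is a derivative of $f$ along a tuple $\mathbf e$ of star edges. We show that its expectation has absolute value at most
$$C\theta^4\,\mathbb E\,w_D(\mathbf e).\tag{6}$$

*Terms containing $J$.* Some vertex $u$ occurs exactly once among the upper indices. Hence $J$ integrates to zero over $U_u$, and $|J|\le\theta^3$.

Condition on the Gaussian entries of $D$ and on all of $U_0,\dots,U_{m-1}$ except $U_u$. Obtain $D^\circ$ from $D$ by setting the circle entries at $u$ to zero, and put $w^\circ=w_{D^\circ}(\mathbf e)$. Neither depends on $U_u$. By (W1)–(W3),
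$$h(D)=h(D^\circ)+O(\theta w^\circ),\qquad |h(D^\circ)|\le Cw^\circ.$$
The conditional density of $U_u$ is $1+O(\theta)$. So the conditional expectation of $h(D)J$ is $O(\theta^4w^\circ)$. Since $w^\circ\le Cw_D(\mathbf e)$, this proves (6).

*Terms containing $K^{uv}_{ij}$ with $u\ne v$.* Here $|K|\le\theta^2$, and $K$ is a function of $U_v-U_u$ with mean zero. It is even, because $\varphi_i$ and $\varphi_j$ are both odd.

Let $\mathcal V$ be the space spanned by bounded functions of $U_u$ alone, bounded functions of $U_v$ alone, and bounded odd functions of $U_v-U_u$. Then $K$ is orthogonal to $\mathcal V$ under the uniform law of $(U_u,U_v)$.

Now condition on everything above except $U_u$ and $U_v$. Define $D^\circ$ and $w^\circ$ by setting the circle entries at both vertices to zero. The derivative $h$ has order at most two, so (W1)–(W3) give
$$h(D)=h(D^\circ)+\nabla h(D^\circ)\cdot(D-D^\circ)+O(\theta^2w^\circ).$$
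The linear term is $O(\theta w^\circ)$. It lies in $\mathcal V$, because only the edge $\{u,v\}$ involves both variables, and its entries are odd functions of their difference.

The conditional density of $(U_u,U_v)$ is a normalized product of at most four factors $g$. It equals $1+\chi+O(\theta^2)$, where $\chi$ is the sum of the corresponding terms $\varphi_0$. Here $\chi\in\mathcal V$ and $\chi=O(\theta)$. The normalizing constant is $1+O(\theta^2)$ because $\chi$ has mean zero.

Thus $h(D)$ times the conditional density is an element of $\mathcal V$ plus $O(\theta^2w^\circ)$. Integrating against $K$ gives $O(\theta^4w^\circ)$, which proves (6).

By (W2), the bounds (6) sum to at most $C\theta^4$. Together with (4) and (5), this proves (3). ∎

## Appendix C. Proofs of the Equivalence Results

**Proof of Theorem 1.** Relabel the cards so that $x=(1,\dots,n)$. Take
$$\varphi_0=\theta_ts,\qquad \varphi_i(w)=\theta_{t_i}s(2^{t_i-t}w).$$
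Translate the arguments of $F$ to absorb the constants $N\lambda_{t_i}/2$, and let $f$ be as in Appendix B. Write $B(U)$ for the array $\varphi_i(U_v-U_u)$.

Apply Lemma 10 at each time $t_i$. The riffle expectation is then within $C_k(\theta_t+\delta_t)$ of $\mathbb E_\mu f(B(U))$.

Changing one point changes $f(B(U))$ by at most $2k\theta_t$. By Lemmas 8 and 9, replacing $\mu$ by $\nu$ costs at most $C_k\sqrt N\theta_t^2=C_k\sqrt{\delta_t}$.

Under $\nu$, the array $B(U)$ has the law of the circle array, since a common rotation of the points does not change it. By Proposition 11, replacing it by the Gaussian array costs at most $C_k\delta_t$.

It remains to identify that array. The identity $s(w/2)+s((w+1)/2)=s(w)$ gives $\int s(w)s(2^jw)\,dw=2^{-j}/12$. Therefore
$$\Gamma_{ij}=\sqrt{\lambda_{t_i}\lambda_{t_j}}\;2^{-|t_i-t_j|},\qquad \Gamma_{0i}=\lambda_{t_i}.$$
These are the covariances and means of $(\sqrt{\lambda_{t_i}}Y_{t_i})_{i\le k}$, except that the mean on the closing edge $n\to0$ is missing. Restoring it costs at most $C_k\theta_t^2$.

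For the stationary chains, take $U\sim\pi$ and $\varphi_0=0$. Then only Lemma 10 and Proposition 11 are needed. ∎

**Proof of Corollary 2.** Put $\Delta=L_{p,t}(X_t)-L_{p',t}(X_t)$. With $X_0\sim p$,
$$D_{\rm KL}(p_t\|p'_t)=\mathbb E\Delta,\qquad D_{\rm TV}(p_t,p'_t)=\mathbb E(1-e^{-\Delta})_+.$$
The same formulas hold in the Gaussian model. The KL bound follows from Theorem 1 with a linear $F$, averaged over $x\sim p$.

For total variation we may assume $\varepsilon_t\le1$. The function $(1-e^{-y})_+$ is $1$-Lipschitz. Mollifying it at scale $\kappa\le1$ changes it by $O(\kappa)$ and makes its first four derivatives $O(\kappa^{-3})$. The total error is $O(\kappa+\kappa^{-3}\varepsilon_t)$, and we take $\kappa=\varepsilon_t^{1/4}$.

For $(\omega,\gamma)$, use $\Delta=L_{p,t}(X_t)$. Finally, mutual information is the average over $x\sim p$ of the divergence between the chain started at $x$ and the chain started from $p$. ∎

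**Proof of Theorem 4.** Let $S\subseteq S_n$. If $p(S)$ is $0$ or $1$, both outputs lie in $S$ with that probability. Otherwise, let $p^1$ and $p^2$ be $p$ conditioned on $S$ and on its complement. The posterior probability of $S$ is
$$\sigma\Big(L_{p^1,t}-L_{p^2,t}+\log\frac{p(S)}{1-p(S)}\Big),\qquad \sigma(y)=\frac1{1+e^{-y}},$$
and likewise in the Gaussian model. The first four derivatives of $\sigma$ are bounded. Theorem 1 therefore bounds the difference of the expectations by $C\varepsilon_t$, uniformly in $S$. ∎

**Proof of Corollary 5.** By the chain rule, the left side equals $D_{\rm KL}(p_t\|p'_t)-D_{\rm KL}(p_{t'}\|p'_{t'})$. The mismatched estimation identity (Verdú, 2010), in vector form, states that
$$D_{\rm KL}(\gamma_{p,t}\|\gamma_{p',t})=\frac12\int_0^{\lambda_t}\mathbb E\|m_{p,\lambda}(Z_\lambda)-m_{p',\lambda}(Z_\lambda)\|^2d\lambda.$$
It is Girsanov's formula for the process $\lambda A_{X_0}+W_\lambda$, where $W$ is a Brownian motion. Apply Corollary 2 at $t$ and at $t'$. ∎

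## Appendix D. Sharpness of the Threshold

**Proof of Theorem 3.** Sufficiency follows from Corollary 2. For necessity, pass to a subsequence on which $N\theta^4$ is bounded below, where $\theta=\theta_t\to0$. Choose $\kappa>0$ so that $m=\lfloor\kappa\theta^{-4}\rfloor\le n/6$ for large $n$.

**The distributions.** Divide the first $6m$ cards into consecutive blocks of six, and leave the other cards in order. Arrange the blocks independently. In local labels, $p$ chooses uniformly between $123456$ and $154326$. The law $p'$ chooses uniformly between $124356$ and $153426$.

**Reduction to product laws.** The density of $U$ depends only on $X_t$, so total variation can be computed from $U$. By Lemma 9 and Pinsker's inequality, replacing $\mu$ by $\nu$ for every starting deck changes it by $O(\theta)$.

Under $\pi$, the increments $U_v-U_{v-1}$ are independent, and each block involves only its five internal increments. The other increments have the same law under both alternatives. We are therefore comparing product laws $\rho^{\otimes m}$ and $\rho'^{\otimes m}$.

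Write $s_{uv}=s(U_v-U_u)$. Let $H_1,\dots,H_4$ be the sums of these variables along the four block paths, in the order listed. The block densities are proportional to $e^{\theta H_1}+e^{\theta H_2}$ and $e^{\theta H_3}+e^{\theta H_4}$, with the same normalizing constant. The Gaussian model has the same description, with the $s_{uv}$, $u<v$, independent $\mathcal N(0,1/12)$ under the reference law.

**The limit.** Antisymmetry gives $H_1+H_2=H_3+H_4$. Put $D_1=H_1-H_3$ and $D_2=H_1-H_4$. In both models,
$$\Delta:=\log\frac\rho{\rho'}=\log\frac{\cosh(\theta(D_1+D_2)/2)}{\cosh(\theta(D_1-D_2)/2)}=\frac{\theta^2}2D_1D_2+O\big(\theta^4(|D_1|+|D_2|)^4\big).$$
Let $v=\mathbb E[D_1^2D_2^2]$ under the reference law. Then $\mathbb E_{\rho'}\Delta^2=(v/4+o(1))\theta^4$.

Since $|\Delta|\le\theta(|D_1|+|D_2|)$, we also have $\mathbb E_{\rho'}[|\Delta|^3e^{|\Delta|}]=O(\theta^6)$. The identity $\mathbb E_{\rho'}e^\Delta=1$ now gives $\mathbb E_{\rho'}\Delta=-(v/8+o(1))\theta^4$.

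By Lyapunov's central limit theorem, the sum over blocks converges to $\mathcal N(-\kappa v/8,\kappa v/4)$. Integrating $(1-e^y)_+$ shows that total variation converges to
$$2\Phi(\sqrt{\kappa v}/4)-1.\tag{7}$$
It remains to show that $v$ differs in the two models.

**The Gaussian constant.** Explicitly,
$$D_1=s_{23}+2s_{34}+s_{45}-s_{24}-s_{35},$$
$$D_2=s_{12}-s_{15}+s_{56}-s_{26}+s_{23}+s_{35}+s_{24}+s_{45}.$$
Each has variance $8/12$, and they are uncorrelated. Hence $v=4/9$.

**The riffle constant.** Put $\tau_{uvw}=s_{uv}+s_{vw}+s_{wu}$. This equals $1/2$ if the three points are in increasing cyclic order, and $-1/2$ otherwise. We have
$$D_1=\tau_{234}+\tau_{345},\qquad D_2=\tau_{125}+\tau_{256}+\tau_{235}+\tau_{245}.$$
Rotate so that $U_2=0$, and condition on $U_5=y$. Then $D_1^2=1$ if $U_3$ and $U_4$ lie in the same one of the arcs $(0,y)$ and $(y,1)$. Otherwise $D_1=0$.

If both lie in $(0,y)$, then $D_2$ counts the points $U_1,U_6$ in $(y,1)$, so it is $\mathrm{Bin}(2,1-y)$. The other arc is symmetric. Thus
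$$v=2\int_0^1y^2\big(2y(1-y)+4(1-y)^2\big)dy=\frac7{15}.$$
Since $7/15\ne4/9$, the two limits in (7) differ. ∎

## Appendix E. The Gains of Reverse Transitions

**Proof of Theorem 6.** Fix $X_0=x$ and use the notation of Appendix A. Let $\hat U=2U$ modulo $1$, and write $T=T_{X_{t+1}}$. The vector $\hat U$ determines $X_{t+1}$, and $\eta_v=1$ exactly when $U_v<1/2$. Checking equal and unequal labels gives
$$s(U_v-U_u)=\tfrac12s(\hat U_v-\hat U_u)+\tfrac14T(u,v)\eta_u\eta_v.$$
So, under $\nu$ and given $\hat U$, the products $\eta_{x_{i-1}}\eta_{x_i}$, $1\le i\le n$, are independent with means $T(x_{i-1},x_i)\tanh(\theta/4)$. In particular,
$$\big|\mathbb E_\nu[\eta_{x_i}\eta_{x_j}\mid\hat U]\big|\le\theta^{|i-j|}\qquad(0\le i,j\le n),\tag{8}$$
and Lemma 8 applies to the conditional law of the labels.

Let $\mathcal K(\hat U)$ be the KL divergence of the conditional label law under $\mu$ from that under $\nu$. By the chain rule and Lemma 9, $\mathbb E_\mu\mathcal K\le C\theta^2$.

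(a) The best product law uses the conditional marginals. A sign with mean $b$ has KL divergence at most $b^2$ from a fair sign. Hence
$$G(q)\le\mathbb E\|\mathbb E[\eta\mid X_{t+1}]\|^2,$$
where the norm runs over cards $1,\dots,n$. By Jensen's inequality, it suffices to bound $\mathbb E_\mu\|\mathbb E_\mu[\eta\mid\hat U]\|^2$ for each $x$.

Equation (8) with $j=0$ gives $\|\mathbb E_\nu[\eta\mid\hat U]\|\le C\theta$. Lemma 8, applied to linear functions, gives
$$\|\mathbb E_\mu[\eta\mid\hat U]-\mathbb E_\nu[\eta\mid\hat U]\|\le6\sqrt{\mathcal K}.$$
Squaring and averaging proves (a).

(b) Write $M=M_{X_{t+1}}$, $J_{uv}=\frac\theta4M(u,v)T(u,v)$ and $\Psi=\sum_{u<v}J_{uv}\eta_u\eta_v$. The matrix $J$ is symmetric, with zero diagonal and absolute row sums at most $\theta/2$.

Separate the $n$ path edges from the other pairs, and use (8). This gives
$$\mathbb E_\nu[\Psi\mid\hat U]=\frac{\theta^2}{16}\langle A_x,M\rangle+O(N\theta^3+\theta^2),$$
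where the last error accounts for the closing edge. Changing one label changes $\Psi$ by at most $\theta$. By Lemma 8, passing to the conditional law under $\mu$ costs at most $3\theta\sqrt{N\mathcal K}$, whose mean is $O(\sqrt N\theta^2)$.

We next bound the normalizing constant. By the global sign symmetry, we may let $\eta_0$ be a fair sign as well. In the power series of $\mathbb E_{\rm fair}e^\Psi$, replacing $J$ by its entrywise absolute value $|J|$ cannot decrease the sum. Neither can replacing the signs by independent standard Gaussians. Since $|J|$ has zero trace and operator norm at most $\theta/2$,
$$\log\mathbb E_{\rm fair}e^\Psi\le-\tfrac12\log\det(I-|J|)\le\frac{1+C\theta}2\sum_{u<v}J_{uv}^2\le\frac{\theta^2}{32}\|M\|^2+CN\theta^3.$$
Now $G(q_M)=\mathbb E[\Psi-\log\mathbb E_{\rm fair}e^\Psi]$. The identity $2\langle A_x,M\rangle-\|M\|^2=N-\|A_x-M\|^2$ proves (b).

(c) The gain is maximized by the true conditional law of the labels. By Bayes' rule, it satisfies
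$$2^n\,\mathbb P(\eta\mid X_{t+1})=\frac{p_t(X_t)}{p_{t+1}(X_{t+1})}.$$
So the optimal gain is $D_{\rm KL}(p_t\|\omega)-D_{\rm KL}(p_{t+1}\|\omega)$. For a point mass, Corollary 2 evaluates this as
$$\frac N2(\lambda_t-\lambda_{t+1})+O(\varepsilon_t)=\frac{N\theta_t^2}{32}+O(\varepsilon_t).\qquad∎$$

## Appendix F. Limitations

The results concern unbiased riffle shuffles at admissible times. The constants are not optimized, and we report no experiments. Theorem 1 compares laws of likelihoods; it does not give a map that converts a shuffled deck into a Gaussian observation. Theorem 4 concerns exact reverse processes, and Theorem 6 concerns the loss of a single step. Neither guarantees the sampling accuracy of a trained network. We do not analyze Plackett–Luce or generalized Plackett–Luce transitions.
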